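\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[a4paper,margin=25mm]{geometry}

\newcommand{\Z}{\mathbb Z}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\nei}{\mathrm{ne}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{Positivity and the Markov intersection property:\\ a finite range Hammersley--Clifford theorem on two letters\\ and a counterexample on three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leonardi and Carvalho recover the graph of a discrete Markov random field after replacing positivity by the Markov intersection property and a lower bound on the nonzero conditional probabilities. We study how much of positivity these two hypotheses retain, for globally Markov fields whose graph has finite range in $\Z^d$. The answer depends on the alphabet. On two letters we prove that the field is Gibbs, with a range bounded in terms of the lattice and the lower bound only, and that any two possible patterns farther apart than this range can occur together. As a consequence, the joint law of $m$ variables can be estimated from $O(m\log m)$ observations. On three letters we construct fields satisfying the same hypotheses for which all these conclusions fail, and $2^{c\sqrt m}$ observations are needed even if the graph is known. Binary examples show that none of the three probabilistic hypotheses can be dropped.
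\end{abstract}

\section{Introduction}

A strictly positive Markov random field is a product of functions of the cliques of its graph. This theorem of Hammersley and Clifford \cite{hc,besag,lauritzen} is the reason why a field on a sparse graph has few parameters, and why its law can be estimated in high dimension.

When some configurations are forbidden the theorem fails, as shown by Moussouris \cite{moussouris}. It survives on chordal graphs \cite{lauritzen,gms}. It also survives when the support is known to have a special form: a safe symbol \cite{moussouris}, a folding structure on a bipartite graph \cite{chandgotia}, or a suitable distributive lattice structure \cite{ks}. In the other direction, Chandgotia and Meyerovitch \cite{cm} give a stationary field on $\Z^2$ that has no stationary interaction of finite range, and Kahle, Rauh and Sullivant \cite{krs} construct rigid supports from Latin squares. In such examples the size of the alphabet is usually immaterial, since a letter can be spelled with several bits \cite[Example~4.13]{krs}. For density estimation without positivity, the bounds of \cite{vta} depend on how hard it is to disconnect the graph, rather than on its cliques.

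Leonardi and Carvalho \cite{lc} proposed a different way to allow zeros, with no combinatorial description of the support. They assume the Markov intersection property, a lower bound $p_*$ on the nonzero conditional probabilities, and an information gap $\alpha_*>0$. They estimate local conditional probabilities, and recover finite subgraphs from $n$ observations of $o(\log n)$ nodes. These conclusions are local. They leave open how far from positive such a field can be, and whether its joint law can be recovered as well.

In this work we answer both questions for fields that satisfy the global Markov property on a graph of finite range in $\Z^d$. No stationarity is assumed. On two letters, the intersection property and $p_*>0$ restore positivity at a bounded scale, and the field factorizes at that scale (Theorem~\ref{main}). The joint law of a finite field can then be estimated with $o(n/\log n)$ nodes (Corollary~\ref{cor:law}). On three letters, all the hypotheses of \cite{lc} and the global Markov property can hold while the law cannot be estimated with $O(\log^2 n)$ nodes (Theorem~\ref{ternary}). To our knowledge, no factorization theorem was known under these hypotheses. The global Markov property is stronger than the local one used in \cite{lc}, and we show that it is needed.

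Section~\ref{sec:def} introduces the model and the hypotheses. Section~\ref{sec:main} states the results, and Section~\ref{sec:ex} contains the constructions. The proofs of the results are collected in the Appendix.

\section{Discrete Markov random fields on lattice graphs}\label{sec:def}

Let $A$ be a finite alphabet, $V$ a finite or countable set, and $\P$ the law of a field $\{X_v: v\in V\}$ with values in $A$. A \emph{pattern} is an element $a_W\in A^W$ with $W\subset V$ finite. We write $p(a_W)=\P(X_W=a_W)$, and $p(\cdot|\cdot)$ for conditional probabilities. A pattern is \emph{admissible} if $p(a_W)>0$. Let $\Omega$ be the set of configurations $x\in A^V$ all of whose patterns are admissible. Every admissible pattern extends to an element of $\Omega$.

A finite set $W\not\ni v$ is a \emph{Markov neighborhood} of $v$ if $X_v$ is independent of the remaining variables given $X_W$. The first two conditions below are those of \cite{lc}. The second one is called marginal boundedness in \cite{clv}.

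\medskip\noindent\textbf{(I) Markov intersection property.} Every node has a Markov neighborhood, and the intersection of two Markov neighborhoods of a node is again one.

\medskip\noindent\textbf{(P) Bounded conditional probabilities.} There is $p_*\in(0,1/2]$ such that $p(a_v|a_W)\in\{0\}\cup[p_*,1]$ for all $v$, all $a_v$ and all admissible $a_W$.

\medskip
Under (I) each node has a smallest Markov neighborhood $\nei(v)$. Joining $v$ to the nodes of $\nei(v)$ gives an undirected graph $G$ \cite[Lemma~2.3]{lc}, the \emph{graph of the field}. For $\Lambda\subset V$, let $\partial\Lambda$ be the set of nodes outside $\Lambda$ with a neighbor in $\Lambda$.

\medskip\noindent\textbf{(G) Global Markov property.} For every finite $\Lambda$, the vector $X_\Lambda$ is independent of the remaining variables given $X_{\partial\Lambda}$.

\medskip
On a finite graph, positivity implies (I) and (G) \cite{lauritzen}. The \emph{information gap} $\alpha_*$ is the infimum of the conditional mutual information $I(X_v;X_{\nei(v)}|X_W)$ over all $v$ and all finite $W\not\ni v$ that do not contain $\nei(v)$. Our positive results do not use it.

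We call $G$ a \emph{lattice graph of dimension $d$} if $V\subset\Z^d$ and adjacent nodes are at distance $1$. All distances are in the supremum norm of $\Z^d$. A graph on $\Z^d$ with edges of length at most $\ell$ is a lattice graph in a higher dimension: record $\lfloor v/\ell\rfloor$ and a binary code of $v \bmod \ell$. More generally, every finite connected graph whose balls of radius $r\ge2$ have at most $r^\gamma$ nodes is a lattice graph of dimension bounded in terms of $\gamma$ \cite{kl}.

For $o\in\Z^d$, let $B(o,r)$ and $\Sigma(o,r)$ be the sets of nodes at distance at most $r$ and exactly $r$ from $o$. Let $S^{+r}$ be the set of nodes at distance at most $r$ from $S$.

\begin{example}
Let $S_i$, $i\in\Z$, be independent fair bits. Let $(Y_i)$ be the stationary chain with $Y_{i+1}=Y_i$ if $S_i=1$, and with $Y_{i+1}$ a new fair bit otherwise. This binary field satisfies (I) and (G), and its graph is the chain of triangles $\{Y_i,S_i,Y_{i+1}\}$. It satisfies (P), because a run of $Y$'s tied together by observed $S$'s interacts with the rest only through its two ends. So our hypotheses allow a pattern to tie arbitrarily distant nodes together.
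\end{example}

We regard an edge $e$ as a set of two nodes. It is \emph{loose} in $x\in\Omega$ if at least two patterns $a_e$ satisfy $p(a_e|x_{\partial e})>0$. This depends only on $x_{\partial e}$. The intersection property enters our proofs only through the following fact.

\begin{lemma}\label{loose}
Under \textup{(I)}, every edge of $G$ is loose in some $x\in\Omega$.
\end{lemma}

\section{Factorization and estimation}\label{sec:main}

The configuration in Lemma~\ref{loose} may have nothing in common with a given one. The key step is that, on two letters, it can be reached from any configuration by a change of bounded radius.

\begin{proposition}\label{prop:local}
Let $A=\{0,1\}$. Assume \textup{(I)}, \textup{(P)} and \textup{(G)}, and that $G$ is a lattice graph of dimension $d$. There is $r_0$, depending only on $d$ and $p_*$, such that for every $x\in\Omega$ and every edge $e$, some $z\in\Omega$ agrees with $x$ outside $e^{+r_0}$ and has $e$ loose.
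\end{proposition}

This leads to the main result.

\begin{theorem}\label{main}
Under the hypotheses of Proposition~\ref{prop:local}, there are $R$ and $C$, depending only on $d$ and $p_*$, with the following properties.
\begin{itemize}
\item[(a)] There are functions $\phi_v:A^V\to\{0\}\cup[1/C,C]$, with $\phi_v$ depending only on the coordinates in $B(v,R)$, such that for all finite $\Lambda$ and all $x\in\Omega$,
\[
p(a_\Lambda|x_{\partial\Lambda})\;\propto\;\prod_{v\in\Lambda^{+R}}\phi_v(a_\Lambda x_{V\setminus\Lambda}),\qquad a_\Lambda\in A^\Lambda .
\]
In particular $p(x)\propto\prod_{v}\phi_v(x)$ when $V$ is finite.
\item[(b)] If $a_S$ and $a_{S'}$ are admissible and the distance between $S$ and $S'$ exceeds $R$, then $p(a_S,a_{S'})>0$.
\end{itemize}
\end{theorem}

By (b) and induction, the positivity condition holds on every set of non-constant nodes at mutual distances greater than $R$. Brice\~no \cite{briceno} derives bounds like (P) from a strong gluing property of the support. Part (b) goes in the opposite direction.

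Part (a) has a statistical consequence. An estimator is a function $\hat p$ of $n$ independent observations of $X_V$, and $\|\cdot\|_{\TV}$ is the total variation distance.

\begin{corollary}\label{cor:law}
Let $V$ be finite and $n\ge2$. There is an estimator, depending on $d$ and $p_*$ but not on the graph, such that every field satisfying the hypotheses of Proposition~\ref{prop:local} has
\[
\E\|\hat p-p\|_{\TV}\;\le\; C'\sqrt{|V|\log n/n}\,,
\]
where $C'$ depends only on $d$ and $p_*$.
\end{corollary}

One more letter destroys all of this.

\begin{theorem}\label{ternary}
Let $A=\{-1,0,1\}$. There is an absolute constant $\alpha_0>0$ such that, for every $L\ge3$, there are a lattice graph $G_L$ of dimension $5$ with at most $8L^2$ nodes and a family of fields with graph $G_L$, with the following properties. Every member satisfies \textup{(I)}, \textup{(G)}, \textup{(P)} with $p_*=1/112$, and $\alpha_*\ge\alpha_0$. Moreover:
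\begin{itemize}
\item[(a)] for some member, both conclusions of Theorem~\ref{main} fail whenever $4R+2<L$;
\item[(b)] if $n\le 2^{L-2}$, every estimator has $\E\|\hat p-p\|_{\TV}\ge1/8$ for some member.
\end{itemize}
\end{theorem}

\section{Examples}\label{sec:ex}

The constructions follow the idea of rigid supports from \cite{moussouris,krs}. The difficulty is to satisfy (I) and (P) at the same time.

The \emph{skeleton} has nodes $(i,j,1)$ and $(i,j,2)$ for $1\le i,j\le L$, and edges
\[
(i,j,1)\sim(i,j+1,1),\qquad (i,j,2)\sim(i+1,j,2),\qquad (i,j,1)\sim(i,j,2).
\]
Give these nodes the labels $\iota(i,j,1)=i$ and $\iota(i,j,2)=j$. Each label class is connected and any two classes are adjacent, so every union of classes is connected. Let $\Pi$ be the set of laws $\pi$ on $\{0,1\}^L$ with $1/2\le 2^L\pi(\xi)\le3/2$ for all $\xi$. Under such a law, a coordinate that has not been conditioned on equals $1$ with conditional probability in $[1/4,3/4]$. The law $\pi_0(\xi)=2^{-L}(1+\frac12(-1)^{\sum_i\xi_i})$ belongs to $\Pi$ and satisfies
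\begin{equation}\label{eq:parity}
\sum_\xi(-1)^{\sum_i\xi_i}\log\pi_0(\xi)=2^{L-1}\log3\neq0 .
\end{equation}
Hence $\log\pi_0$ is not a sum of functions each of which ignores some coordinate.

\begin{example}[The ternary family]\label{ex:ternary}
For each skeleton edge $f=\{u,v\}$ add two \emph{private} nodes $u_f,v_f$, with the labels of $u$ and $v$, and make $K_f=\{u,v,u_f,v_f\}$ a clique. This is $G_L$. Place the private nodes of the three edges displayed above at position $(i,j)$. Each position then holds at most $8$ nodes, which we index by $\{0,1\}^3$. So $G_L$ is a lattice graph of dimension $5$, and a box of radius $R$ meets at most $4R+2$ labels.

Given $\pi\in\Pi$, put
\begin{equation}\label{eq:ternary}
p(x)=\pi(\xi)\,2^{-|\{v:\,x_v\ne0\}|}\prod_f\Bigl(1+\tfrac12\prod_{v\in K_f}x_v\Bigr)
\end{equation}
if $\{v:x_v=0\}=\{v:\xi_{\iota(v)}=1\}$ for some $\xi\in\{0,1\}^L$, and $p(x)=0$ otherwise. The signs make every edge detectable. The private nodes prevent the signs from giving partial information on $\xi$.
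\end{example}

The next three examples are binary. In each one, \eqref{eq:parity} rules out a factorization whose range is independent of $L$.

\begin{example}[Without (I)]
On the skeleton let $X_v=\xi_{\iota(v)}$, with $\xi\sim\pi_0$. Then (P) holds with $p_*=1/4$. Two configurations of $\Omega$ differ on a connected set, so (G) holds for the skeleton by criterion \eqref{eq:swap} below.
\end{example}

\begin{example}[Without (G)]
On $\{1,\dots,L\}\times\{1,2\}$ let $X_{(i,1)}=X_{(i,2)}=\xi_i$, with $\xi\sim\pi_0$. Then (I) and (P) hold with $p_*=1/4$, and the graph of the field is a perfect matching.
\end{example}

\begin{example}[Without a uniform $p_*$]\label{ex:nop}
Replace each skeleton node by a triangle, and join triangles completely along the skeleton edges. Let $p(x)\propto\pi_0(\xi)$ if the triangles with $\xi_\iota=1$ are filled with ones and no two adjacent nodes of the other triangles both equal $1$. Let $p(x)=0$ if there is no such $\xi$. The triangles on which two vectors $\xi$ differ each contain a disagreement, and these disagreements form a connected set. So (G) follows from \eqref{eq:swap}, as in the proof of Theorem~\ref{ternary}. When all other nodes vanish, an edge can take the values $00,01,10$ but not $11$. Hence the Markov neighborhoods of a node are the supersets of its set of neighbors, and (I) holds. Each of these finite fields has some $p_*>0$, so the range $R$ in Theorem~\ref{main} must grow as $p_*\to0$.
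\end{example}

\section*{Discussion}

For globally Markov fields on lattice graphs, the hypotheses of \cite{lc} mean very different things on two and on three letters. On two letters, zeros come only from constraints of bounded range, and the recovery of the graph extends to the recovery of the law. On three letters this extension is impossible without exponentially many observations in $\sqrt{|V|}$. In particular, the fields of Theorem~\ref{ternary} cannot be spelled in bits on lattice graphs while keeping (I), (G) and a uniform $p_*$.

Our results have some limitations. The constant $R$ is effective but very large. We do not claim that the factors of a stationary field can be chosen stationary, and the estimator of Corollary~\ref{cor:law} is not computationally efficient. The geometry of $\Z^d$ is used in an essential way, and we do not know whether Theorem~\ref{main} holds on all graphs of bounded degree.

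\setcounter{section}{1}\setcounter{theorem}{0}
\renewcommand{\thesection}{\Alph{section}}
\section*{Appendix: proofs}

\begin{proof}[Proof of Lemma~\ref{loose}]
If $e=\{v,w\}$ is never loose, then $X_v$ is almost surely a function of $X_{\partial e}$. So $\partial e$ is a Markov neighborhood of $v$ that omits $w$, contradicting $w\in\nei(v)$.
\end{proof}

Until the proof of Theorem~\ref{ternary}, we work under the hypotheses of Proposition~\ref{prop:local}, and constants depend only on $d$ and $p_*$. Put
\[
\lambda=\frac{\log p_*}{\log(1-p_*)},\qquad b=4^d,
\]
so that $|\partial e|\le b$ for every edge. We write $D(x,y)$ for the set where $x$ and $y$ differ, and $x\oplus S$ for $x$ flipped on $S$. For patterns $a,a'$ on the same set, $[a,a']$ is the cylinder that fixes the coordinates on which they agree. Three facts are used throughout.

\begin{itemize}
\item[(F1)] Given any admissible pattern, a pattern on $s$ nodes has conditional probability $0$ or at least $p_*^s$. This follows from (P) and the chain rule.
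\item[(F2)] If $x\in\Omega$, and $a$ is admissible on $\Lambda\cup\partial\Lambda$ and equals $x$ on $\partial\Lambda$, then $a_\Lambda x_{V\setminus\Lambda}\in\Omega$. This follows from (G).
\item[(F3)] Let $U_1,\dots,U_k$ be finite, disjoint and pairwise non-adjacent. Then $X_{U_1},\dots,X_{U_k}$ are independent given any admissible pattern on a set that avoids the $U_j$ and contains their boundaries. This also follows from (G).
\end{itemize}

\subsection*{Four lemmas on binary patterns}

Call nonempty sets $\cA,\cB\subset\{0,1\}^U$ \emph{aligned} if, for every $S\subset U$, their projections on $S$ are equal or disjoint. The first lemma is a form of the rigidity of binary secret sharing schemes; compare \cite{bc}.

\begin{lemma}\label{lem:translate}
Let $\cA,\cB$ be aligned, and let $D=D(\alpha,\beta)$ for a pair $(\alpha,\beta)\in\cA\times\cB$ at minimal Hamming distance. Then $\cB=\cA\oplus D$, and no two distinct elements of $\cA$ differ only inside $D$.
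\end{lemma}

\begin{proof}
The projections on $U\setminus D$ intersect, so they are equal. Thus every element of either set agrees off $D$ with an element of the other. By minimality, any two such elements differ on all of $D$. Both claims follow.
\end{proof}

Two admissible patterns $a,a'$ on $W$ are \emph{$s$-close} if there is a set of at most $s$ nodes whose values determine each of $a$ and $a'$ among the admissible patterns in $[a,a']$. This holds if they differ at no more than $s$ nodes. We call $a\ne a'$ \emph{adjacent} if $[a,a']$ contains no other admissible pattern. Adjacent patterns are $1$-close.

\begin{lemma}\label{lem:aligned}
Let $a,a'$ be $s$-close on $W$, and let $U_1,\dots,U_k$ be finite sets disjoint from each other and from $W$. Suppose that the $X_{U_j}$ are independent given $X_W=a$, with supports $\cA_j$, and also given $X_W=a'$, with supports $\cB_j$. Then $\cA_j$ and $\cB_j$ are aligned for all but at most $2\lambda s$ indices $j$.
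\end{lemma}

\begin{proof}
For a cylinder $Q$ on $U_j$ that meets both supports, put
\[
\ell_j(Q)=\P(Q\mid X_W=a)/\P(Q\mid X_W=a').
\]
Suppose $\cA_j,\cB_j$ are not aligned, so that their projections on some $S$ intersect and differ. Choose $\alpha$ in both projections and $\beta$ in exactly one, at minimal distance. By minimality, $[\alpha,\beta]$ contains no other element of either projection. Given $X_S\in[\alpha,\beta]$, the event $X_S=\alpha$ therefore has probability $1$ under one of the two conditionings. Under the other it has probability at most $1-p_*$, by (F1). So the two cylinders $[\alpha,\beta]$ and $\{\alpha\}$ can be named $Q_j^-$ and $Q_j^+$ in such a way that $\ell_j(Q_j^-)\le(1-p_*)\ell_j(Q_j^+)$.

Let $k'$ be the number of such indices, and let $Q^\pm$ be the intersection of the corresponding $Q_j^\pm$. Given the cylinder $[a,a']\cap Q^\pm$, both $a$ and $a'$ have positive probability. By (F1) and $s$-closeness, their odds lie in $[p_*^s,p_*^{-s}]$. By independence these odds equal $\frac{p(a)}{p(a')}\prod_j\ell_j(Q_j^\pm)$. Dividing gives $p_*^{2s}\le(1-p_*)^{k'}$.
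\end{proof}

\begin{lemma}\label{lem:chain}
Let $a,a'$ be admissible on $Z$, and let $T\subset Z$. There are admissible patterns $a=a^0,a^1,\dots,a^t$ in $[a,a']$, with $t\le\lambda|T|$, such that consecutive ones are adjacent and $a^t_T=a'_T$.
\end{lemma}

\begin{proof}
Among the admissible $z\in[a,a']$ with $z_T=a'_T$, take one nearest to $a$. It is the only admissible pattern in $[a,z]$ with these values on $T$. By (F1), it has probability at least $p_*^{|T|}$ given $[a,z]$.

Take a longest sequence of admissible patterns $a=a^0,\dots,a^t=z$ along which $D(a^i,z)$ is strictly decreasing for inclusion. Consecutive patterns are adjacent, since a third one between them could be inserted. The cylinder $[a^i,z]$ has probability at most $1-p_*$ given $[a^{i-1},z]$, because it fixes a node at which $a^{i-1}$ takes the other value. Hence $p_*^{|T|}\le(1-p_*)^t$.
\end{proof}

The next lemma says that fixing a few more nodes can freeze only a few more edges.

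\begin{lemma}\label{lem:pin}
Let $x\in\Omega$, let $W$ be finite and let $T\subset W$. Let $\cE$ be a finite set of edges disjoint from $W$. Suppose that each $e\in\cE$ is loose in some configuration of $\Omega$ that agrees with $x$ on $W\setminus T$, but in none that agrees with $x$ on $W$. Then $|\cE|\le C_1|T|$, where $C_1=2\lambda^2 12^dp_*^{-b}$.
\end{lemma}

\begin{proof}
Greedily choose $\cE'\subset\cE$ consisting of edges at mutual distances at least $2$, with $|\cE'|\ge12^{-d}|\cE|$. Given $x_{W\setminus T}$, each of these edges is loose with probability at least $p_*^b$, by (F1). So some $y\in\Omega$ agrees with $x$ on $W\setminus T$ and has at least $p_*^b|\cE'|$ loose edges in $\cE'$.

Let $Z=W\cup\bigcup_{e\in\cE'}\partial e$, and apply Lemma~\ref{lem:chain} with $a=y_Z$ and $a'=x_Z$. The last pattern of the chain agrees with $x$ on $W$, so it makes no edge of $\cE'$ loose. At each step apply Lemma~\ref{lem:aligned}, with $s=1$ and the edges of $\cE'$ as the sets $U_j$. This is allowed by (F3). Aligned supports have the same cardinality by Lemma~\ref{lem:translate}, so at most $2\lambda$ edges stop being loose at each step. Therefore $p_*^b|\cE'|\le2\lambda^2|T|$.
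\end{proof}

\subsection*{Every edge can be loosened locally}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Fix $x\in\Omega$. Call an edge $e$ \emph{$r$-rigid} if it is loose in no configuration of $\Omega$ that agrees with $x$ outside $e^{+r}$. For integers $r\ge1$, let $N(r)$ be the maximum, over $o\in\Z^d$, of the number of $3r$-rigid edges contained in $B(o,r)$. Put $J=\lfloor2\lambda^2b\rfloor+1$ and $H=10(J+1)$. We will prove that, for a constant $c>0$,
\begin{equation}\label{eq:rec}
N(r)\;\ge\;c\,r\,N(Hr)\qquad\text{for all }r\ge1 .
\end{equation}
This suffices. Indeed, it gives $(cr)^{d+1}N(H^{d+1}r)\le N(r)\le3^d(2r+1)^d$. So $N(H^{d+1}r)=0$ for a large constant $r$, and we may take $r_0=3H^{d+1}r$.

\smallskip\emph{Step 1: annuli.} Let $\cE$ be a set of $N(Hr)$ edges that are $3Hr$-rigid and contained in a box $B(o,Hr)$. Put $s_j=Hr+10rj$, so that $s_{J+1}=2Hr$, and let
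\[
U_j=\{v: s_j<\|v-o\|<s_{j+1}\}\quad(1\le j\le J),\qquad Z=B(o,2Hr)\setminus\bigcup_jU_j .
\]
The annuli $U_j$ are independent given $X_Z$, by (F3). Call $\Sigma(o,s)$ a \emph{middle sphere} of $U_j$ if $s_j+4r<s\le s_j+5r$. If an edge $f$ has an endpoint on such a sphere, then $f^{+3r}\subset U_j$. Let $T_s$ be the set of nodes of $\Sigma(o,s)$ that are endpoints of $3r$-rigid edges.

An edge $e\in\cE$ is loose in no $z\in\Omega$ that agrees with $x$ on a middle sphere. Otherwise, by (F2), we could copy $z$ into $x$ inside that sphere. This would make $e$ loose by changing only nodes of $B(o,2Hr)\subset e^{+3Hr}$.

\smallskip\emph{Step 2: only the sets $T_s$ need to change.} We claim that for each $e\in\cE$ there are an index $j$ and a configuration $z\in\Omega$, with $e$ loose, that agrees with $x$ on $\Sigma(o,s)\setminus T_s$ for every middle sphere of $U_j$.

By Lemma~\ref{loose}, $e$ is loose in some $y\in\Omega$. Since $\partial e\subset Z$, Lemma~\ref{lem:chain} gives a chain $x_Z=a^0,\dots,a^t$ on $Z$ with $t\le\lambda b$ and $a^t_{\partial e}=y_{\partial e}$. By Lemma~\ref{lem:aligned}, each step has at most $2\lambda$ annuli whose supports are not aligned. As $J>2\lambda^2b$, some $U_j$ is aligned at every step.

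Let $\cA_i$ be the support of $X_{U_j}$ given $a^i$. By Lemma~\ref{lem:translate}, $\cA_i=\cA_{i-1}\oplus D_i$, where no two elements of $\cA_{i-1}$ differ only inside $D_i$. Since $\cA_{i-1}$ is a translate of $\cA_0$, no two elements of $\cA_0$ differ only inside $D_i$ either.

Let $v\in D_i$ lie on a middle sphere $\Sigma(o,s)$ of $U_j$. Then $v$ has a neighbor in $D_i$. Otherwise, for $\alpha\in\cA_{i-1}$, the admissible patterns $\alpha$ and $\alpha\oplus D_i$ would agree on $\partial\{v\}\subset U_j$, and (F2) would give $\alpha\oplus\{v\}\in\cA_{i-1}$. So $v$ lies on an edge $f\subset D_i$. This edge is $3r$-rigid: since $f^{+3r}\subset U_j$, loosening it would produce two elements of $\cA_0$ that differ only inside $f$. Hence $v\in T_s$.

Now take $z\in\Omega$ equal to $a^t$ on $Z$ and to $x_{U_j}\oplus D_1\oplus\dots\oplus D_t\in\cA_t$ on $U_j$. This proves the claim.

\smallskip\emph{Step 3: counting.} At least $N(Hr)/J$ edges of $\cE$ have the same index $j$. By Steps 1 and 2, Lemma~\ref{lem:pin} applies to these edges with $W=\Sigma(o,s)$ and $T=T_s$, for each of the $r$ middle spheres of $U_j$. So each of these $r$ disjoint sets $T_s$ has at least $N(Hr)/(JC_1)$ nodes. Thus $B(o,2Hr)$ contains at least $rN(Hr)/(2JC_1)$ edges that are $3r$-rigid. Each of them is contained in one of the $(4H+1)^d$ boxes $B(o+ru,r)$ with $u\in\Z^d$ and $\|u\|\le2H$. This proves \eqref{eq:rec}.
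\end{proof}

\subsection*{Any two configurations can be merged locally}

The next proof compares a volume with a surface, in the manner of Burton and Keane \cite{bk}.

\begin{proposition}\label{prop:improve}
There is a constant $\rho$ such that, for all $x,y\in\Omega$ and $v\in D(x,y)$, some $x',y'\in\Omega$ agree with $x,y$ outside $B(v,\rho)$ and have fewer disagreements than $x,y$ in $B(v,\rho)$.
\end{proposition}

\begin{proof}
Suppose the conclusion fails for $x,y,v$ and some $\rho$, and write $D=D(x,y)$. We will bound $\rho$. For $K\subset B(v,\rho)$ we have
\begin{equation}\label{eq:min}
x\oplus K\in\Omega\ \text{ or }\ y\oplus K\in\Omega\quad\Longrightarrow\quad|K|\le2|K\setminus D| .
\end{equation}
In particular, by (F2), every node of $D\cap B(v,\rho)$ has a neighbor in $D$.

Put $h=(2r_0+2)^d$, $q=r_0+1+2h$ and $\ell=2q+1$, and let $g(s)=|D\cap B(v,s)|$. Fix $s$ with $\ell\le s\le\rho$, and let $\Lambda=B(v,s)$ and $\Gamma=\Sigma(v,s+1)$. Choose a maximal set of nodes $u_1,\dots,u_k\in D\cap B(v,s-\ell)$ at mutual distances greater than $\ell$. Then $k\ge g(s-\ell)/(2\ell+1)^d$. Choose edges $e_i$ with $u_i\in e_i\subset D$, and put
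\[
O_i=e_i^{+r_0},\qquad \Phi=(D\cap\Lambda)\cup\bigcup_iO_i,\qquad U_i=\Phi\cap B(u_i,q),\qquad W=(\Lambda\cup\Gamma)\setminus\Phi .
\]
We have $|O_i|\le h$, and the sets $U_i$ are disjoint and pairwise non-adjacent.

We first show that, given $X_W=x_W$, only the sets $U_i$ can vary in $\Lambda\cup\Gamma$. Let $z$ be admissible on $\Lambda\cup\Gamma$ with $z_W=x_W$, and let $K$ be a connected component of the set where $z$ differs from $x$. By (F2), $x\oplus K\in\Omega$. If $K$ meets exactly $j$ of the sets $O_i$, then \eqref{eq:min} gives $|K|\le2hj$. In particular $j\ge1$. Suppose $K$ is contained in no box $B(u_i,q)$. For each of the $j$ indices, the connected set $K$ then has a node at every distance $r_0+1,\dots,q$ from $u_i$. This gives $|K|\ge(2h+1)j$, a contradiction.

So the event $X_W=x_W$ almost surely fixes $x$ on $(\Lambda\cup\Gamma)\setminus\bigcup_iU_i$. By (F3) the $X_{U_i}$ are independent given this event. Their supports $\cA_i$ consist of the patterns that can replace $x_{U_i}$ in $x$. The same holds for $y$, with supports $\cB_i$.

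By assumption, $(x_{U_i},y_{U_i})$ is a pair at minimal distance in $\cA_i\times\cB_i$, and its disagreement set contains $e_i$. By Proposition~\ref{prop:local}, two elements of $\cA_i$ differ only inside $e_i$. By Lemma~\ref{lem:translate}, $\cA_i$ and $\cB_i$ are not aligned, for any $i$. But $x_W$ and $y_W$ differ only on $D\cap\Gamma$, so Lemma~\ref{lem:aligned} gives $k\le2\lambda|D\cap\Gamma|$. Hence, for a constant $c>0$,
\[
g(s+1)-g(s)\ge c\,g(s-\ell)\qquad(\ell\le s\le\rho).
\]
As $g$ is nondecreasing and $g(0)=1$, we get $g(j(\ell+1))\ge(1+c)^j$ whenever $j(\ell+1)\le\rho$. Since $g(s)\le(2s+1)^d$, this bounds $\rho$.
\end{proof}

We now turn this into a local dynamics on pairs of configurations. Local deformations of this kind appear in the theory of contractible subshifts \cite{ps}. Write $B_v=B(v,\rho)$, $\bar B_v=B(v,\rho+1)$ and $M=2\rho+3$. For each $v$, and each pair of admissible patterns on $\bar B_v$ that differ at $v$, fix a pair of admissible patterns that agree with them off $B_v$ and have fewer disagreements. This is possible by Proposition~\ref{prop:improve}. An \emph{update at $v$} makes this replacement, and is then called \emph{effective}. On all other pairs it does nothing.

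Color each node by its residue modulo $M$. The boxes $\bar B_v$ of one color are disjoint. A \emph{step} updates all nodes of one color, and a \emph{round} is a sequence of $M^d$ steps through all colors in a fixed order. Let $(x^t,y^t)$ be the result of $t$ steps started from $(x,y)\in A^V\times A^V$. An effective update exchanges admissible patterns that agree off $B_v$. So, by (F2) and because $\Omega$ is closed,
\begin{equation}\label{eq:rev}
x^t\in\Omega\iff x\in\Omega,\qquad y^t\in\Omega\iff y\in\Omega .
\end{equation}

\begin{lemma}\label{lem:merge}
There is a constant $\tau\ge1$ such that $x^\tau=y^\tau$ for all $x,y\in\Omega$.
\end{lemma}

\begin{proof}
Choose $\theta<1$ so close to $1$ that $(j+1)\theta^\rho-j\theta^{-\rho}\ge1/2$ for $0\le j\le M^d$. Fix $o\in V$ and let $\Psi=\sum_{u\in D(x,y)}\theta^{\|u-o\|}$, which is at most a constant. An effective update at $v$ creates some number $j\le M^d$ of disagreements and removes at least $j+1$. So it decreases $\Psi$ by at least $\frac12\theta^{\|v-o\|}$.

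If $u$ is a disagreement at the start of a round, the round contains an effective update within distance $\rho$ of $u$. Indeed, either such an update changes $u$ before its turn, or the update at $u$ is effective. Writing $\Psi'$ for the value after the round, we get $\Psi\le2M^d\theta^{-\rho}(\Psi-\Psi')$. So each round contracts $\Psi$ by a constant factor. After a constant number of rounds $\Psi<1$, and $o$ is not a disagreement. This number does not depend on $o$.
\end{proof}

\subsection*{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $R=2\tau M$.

\smallskip\emph{Part (a).} We use a telescoping product, as in \cite{besag}. Fix $\omega\in\Omega$. For $x\in A^V$, run the dynamics from $(x,y)$ with $y=\omega$. Information travels a distance at most $2\rho+1$ in one step. So the run on $\bar B_v$ up to time $\tau$ depends only on $x_{B(v,R)}$. Put $\phi_v(x)=0$ if this pattern is not admissible, and otherwise
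\[
\phi_v(x)=\prod_{t}\;\frac{p(x^{t-1}_{\bar B_v})}{p(x^{t}_{\bar B_v})}\cdot\frac{p(y^{t}_{\bar B_v})}{p(y^{t-1}_{\bar B_v})}\,,
\]
where $t\le\tau$ ranges over the steps with the color of $v$. In the latter case the run on $\bar B_v$ coincides with a run started in $\Omega\times\Omega$, so all these patterns are admissible. By (F1), the nonzero values of $\phi_v$ lie in $[1/C,C]$ with $C=p_*^{-2\tau M^d}$.

If $x\in\Omega$, all $\phi_v(x)$ are positive. Conversely, suppose they are all positive. Near each node the run coincides with a run started in $\Omega\times\Omega$, so $x^\tau=y^\tau$ by Lemma~\ref{lem:merge}. By \eqref{eq:rev}, $\omega\in\Omega$ implies $y^\tau\in\Omega$, and then $x\in\Omega$.

For $x,\tilde x\in\Omega$ that differ on a finite set, let $\kappa(x,\tilde x)=p(x_W)/p(\tilde x_W)$. By (G), this is the same for every finite $W$ that contains the disagreements and their neighbors. The runs started from $(x,\omega)$ and $(\tilde x,\omega)$ differ on a finite set at all times. Fix a step $t$, and take $W$ large and containing every box $\bar B_v$ of the current color that it meets. Changing one box at a time, (G) gives
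\[
\frac{p(x_W^{t-1})}{p(x_W^{t})}=\prod_{v}\frac{p(x^{t-1}_{\bar B_v})}{p(x^{t}_{\bar B_v})},
\]
where the product is over these boxes. The same identity holds for $\tilde x$, $y$ and $\tilde y$. Dividing these identities and multiplying over $t$, we get
\[
\frac{\kappa(x,\tilde x)}{\kappa(x^\tau,\tilde x^\tau)}\cdot\frac{\kappa(y^\tau,\tilde y^\tau)}{\kappa(\omega,\omega)}=\prod_v\frac{\phi_v(x)}{\phi_v(\tilde x)},
\]
where all but finitely many factors equal $1$. By Lemma~\ref{lem:merge}, the left side is $\kappa(x,\tilde x)$.

This proves the formula in (a) for those $a_\Lambda$ with $a_\Lambda x_{V\setminus\Lambda}\in\Omega$. For the others both sides vanish, by (F2) and the characterization of $\Omega$ above.

\smallskip\emph{Part (b).} Extend $a_{S'}$ to $x\in\Omega$ and $a_S$ to $y\in\Omega$. Rename the sequence $x^0,\dots,x^\tau=y^\tau,\dots,y^0$ as $w^0,\dots,w^{2\tau}$. Let $z^0=x$. Obtain $z^t$ from $z^{t-1}$ by making only those replacements of the step $w^{t-1}\to w^t$ whose box $B_v$ meets $S^{+M(2\tau-t)}$.

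By induction, $z^t$ belongs to $\Omega$ and agrees with $w^t$ on $S^{+M(2\tau-t)}$. Indeed, $z^{t-1}$ agrees with $w^{t-1}$ on each selected $\bar B_v$, so (F2) applies. Finally $z^{2\tau}$ equals $y$ on $S$, and equals $x$ outside $S^{+R}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
We use the minimum distance estimate \cite[Chapters 6 and 7]{dl}. Given $N$ candidate laws $q_i$, it satisfies $\E\|\hat p-p\|_{\TV}\le3\min_i\|q_i-p\|_{\TV}+C_0\sqrt{\log(2N)/n}$ for every $p$, with $C_0$ absolute.

We may assume $m=|V|\le n$. As candidates, take all normalized products of $m$ factors, each depending on at most $(2R+1)^d$ nodes, whose values are $0$ or have the form $\exp(j/n^2)$ with $j\in\Z$ and $|j|\le n^2\log C+1$. Then $\log(2N)=O(m\log n)$. Rounding the factors in Theorem~\ref{main}(a) changes each nonzero $\log p(x)$ by at most $2m/n^2\le2/n$. So some candidate is within $O(1/n)$ of $p$.
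\end{proof}

\begin{proof}[Proof of Theorem~\ref{ternary}]
We use the fields of Example~\ref{ex:ternary}. Every union of label classes is still connected in $G_L$.

\smallskip\emph{Condition \textup{(P)}.} Fix $\xi$, and expand the product in \eqref{eq:ternary} as a sum over sets $\mathcal F$ of skeleton edges. Now sum over the signs outside a set $W$. A private node occurs in only one factor. So a term survives only if, for every $f\in\mathcal F$, both private nodes of $f$ lie in $W$ and are nonzero. In that case all four nodes of $K_f$ are nonzero, and the value of the term does not depend on $\xi$.

Taking $W=\emptyset$ shows that $p$ is a probability and that $\xi\sim\pi$. In general, the likelihood of $a_W$ is the same for all $\xi$ compatible with its zeros. So the posterior of $\xi$ is $\pi$ conditioned on the labels met by $W$. Hence $\P(X_v=0\mid a_W)\in\{0,1\}\cup[1/4,3/4]$. A node lies in at most three cliques $K_f$. Given that it is nonzero and given all other nodes, each sign thus has probability at least $1/(1+3^3)$. This gives $p_*=1/112$.

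\smallskip\emph{Condition \textup{(G)} for $G_L$.} On a finite graph, (G) is equivalent to the vanishing of $2\times2$ minors:
\begin{equation}\label{eq:swap}
p(x)p(y)=p(y_\Lambda x_{V\setminus\Lambda})\,p(x_\Lambda y_{V\setminus\Lambda})\qquad\text{whenever }x_{\partial\Lambda}=y_{\partial\Lambda}.
\end{equation}
By symmetry we may assume that the left side is positive. The set where exactly one of $x,y$ vanishes is a union of label classes, so it is connected, and it avoids $\partial\Lambda$. It therefore lies inside $\Lambda$ or is disjoint from $\Lambda$. So the configurations on the right have the same two vectors $\xi$ as $x$ and $y$, in some order. All the other factors in \eqref{eq:ternary} are functions of cliques, and \eqref{eq:swap} follows.

\smallskip\emph{Condition \textup{(I)} and the gap.} An edge $\{v,w\}$ lies in exactly one clique $K_f$, and the nodes other than $v,w$ determine $\xi$. With probability at least $1/8$, all nodes of $K_f$ are nonzero. The conditional law of $(X_v,X_w)$ given the rest is then a law on $\{\pm1\}^2$ with cross-ratio $9$ or $1/9$, from a finite list that does not depend on $L$ or $\pi$. Hence $I(X_v;X_w|X_{V\setminus\{v,w\}})\ge\alpha_0$ for an absolute $\alpha_0>0$.

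So the Markov neighborhoods of $v$ are exactly the supersets of its set of neighbors in $G_L$. Thus (I) holds and the graph of the field is $G_L$. If $W$ omits $v$ and a neighbor $w$, then
\[
I(X_v;X_{\nei(v)}|X_W)=H(X_v|X_W)-H(X_v|X_{V\setminus\{v\}})\ge I(X_v;X_w|X_{V\setminus\{v,w\}})\ge\alpha_0,
\]
where $H$ denotes entropy. Hence $\alpha_*\ge\alpha_0$.

\smallskip\emph{Part (a).} Take $\pi=\pi_0$. The nodes $(1,1,1)$ and $(1,L,1)$ are at distance greater than $R$. Each can take the values $0$ and $1$, but they vanish together. So conclusion (b) of Theorem~\ref{main} fails. Next evaluate $p$ at $x_v=1-\xi_{\iota(v)}$. A factorization of range $R$, together with \eqref{eq:ternary}, would express $\log\pi_0$ as a sum of functions of at most $4R+2<L$ coordinates each. This contradicts \eqref{eq:parity}.

\smallskip\emph{Part (b).} This is Assouad's argument. Split $\{0,1\}^L$ into $2^{L-1}$ pairs. Independently in each pair, assign the masses $\frac12 2^{-L}$ and $\frac32 2^{-L}$ in uniformly random order. The vector $\xi$ is a function of $X$, and the law of $X$ given $\xi$ does not depend on $\pi$. If $n\le2^{L-2}$, at least $2^{L-2}$ pairs are not seen in the sample, and their orders remain uniform given the data. On each of their points, any estimate of $\pi(\xi)$ has mean absolute error at least $\frac12 2^{-L}$. Total variation does not increase when we pass from $X$ to $\xi$. So the average risk is at least $\frac12\cdot2^{L-1}\cdot\frac12 2^{-L}=1/8$.
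\end{proof}

\end{document}
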